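# Online Bounds from the Height of the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Kakade and Ng (2004) that Bayesian model averaging in a generalized linear model, with a Gaussian prior, has logarithmic regret on every data sequence. The hypotheses and constants are unchanged. By Bayes rule, the regret against a parameter is the log ratio of the posterior density to the prior density at that parameter. It therefore suffices to show that the posterior has no tall peak, and this follows from Jensen's inequality in one variable. The proof needs no relative entropy, Taylor expansion, optimization or matrix algebra.

## 1 Introduction

Online learning asks for predictions that are nearly as good as those of the best fixed model, however the data were produced. For regression under the square loss, guarantees of this kind go back to Foster (1991), Vovk (2001) and Azoury and Warmuth (2001). Kakade and Ng (2004, Theorem 2.2) showed that under the logloss ordinary Bayesian prediction has such a guarantee, for every generalized linear model whose loss has bounded curvature. Our aim is to prove their theorem with as little machinery as possible.

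The original proof is variational and builds on a lemma of Freund et al. (1997). It compares the algorithm with a randomly perturbed expert, computes the relative entropy between the perturbed expert and the prior, estimates the cost of the perturbation, and balances the two. Later treatments keep this plan (e.g., Huggins and Tenenbaum, 2015; Shamir, 2020; Di Gennaro et al., 2026), and Aggarwal (2026) carries it out with a separate variance for each coordinate. A second approach, in the style of Laplace's method, integrates the likelihood around the minimizer of the regularized loss. Zhdanov and Vovk (2009) do this exactly for Gaussian regression, and Clerico et al. (2025, Section 3.1) give a version for exponential families.

We instead bound the posterior density at a single point. Pointwise bounds of this type are known in analysis (Graczyk et al., 2008; Gozlan et al., 2017; De Philippis and Shenfeld, 2024). From the first two of these papers we borrow the device of dividing by a Gaussian and applying Jensen's inequality. Our contribution is to recognize the regret theorem as such a bound, and to apply the device one coordinate at a time, so that one-variable calculus gives the exact constant. We are not aware of an earlier proof of the theorem along these lines. No result from the papers above is assumed. The proofs are compared more closely at the end of Section 2.2.

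## 2 Bayesian Model Averaging

We first fix the setting, using the notation of Kakade and Ng. A generalized linear model gives the output $y$ a probability (or density) $p(y|x,\theta)=p(y|\theta^\top x)$, where $x,\theta\in\mathbb{R}^n$. The data $S=\{(x^{(t)},y^{(t)})\}_{t=1}^T$ are arbitrary, and $S_t$ denotes the first $t$ examples. The prior is

$$p_0(\theta)=(2\pi\nu^2)^{-n/2}\exp\left(-\frac{\|\theta\|^2}{2\nu^2}\right), \tag{1}$$

where $\nu>0$ and $\|\cdot\|$ is the Euclidean norm.

In round $t$, Bayesian model averaging (BMA) predicts and then updates according to

$$p(y|x^{(t)},S_{t-1})=\int p(y|x^{(t)},\theta)\,p_{t-1}(\theta)\,d\theta,
\qquad
\frac{p_t(\theta)}{p_{t-1}(\theta)}=\frac{p(y^{(t)}|x^{(t)},\theta)}{p(y^{(t)}|x^{(t)},S_{t-1})}.$$

As in the original paper, the normalizing constants are understood to be finite, since otherwise the algorithm is undefined. The cumulative loglosses of BMA and of a fixed expert $\theta$ are

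$$L_{\mathrm{BMA}}(S)=-\sum_{t=1}^T\log p(y^{(t)}|x^{(t)},S_{t-1}),
\qquad
L_\theta(S)=-\sum_{t=1}^T\log p(y^{(t)}|x^{(t)},\theta).$$

Taking logarithms in the update rule and summing over $t$ gives, for every $\theta$,

$$L_{\mathrm{BMA}}(S)-L_\theta(S)=\log p_T(\theta)-\log p_0(\theta). \tag{2}$$

This form of Bayes rule is familiar from the computation of marginal likelihoods (see Chib, 1995). Since $p_0$ is explicit, we need only an upper bound on $p_T$.

### 2.1 A Useful Pointwise Bound

A density has total mass one, so it can be tall only if it falls off quickly. The next lemma makes this quantitative. It is a coordinatewise variant of Lemma 2.1 of Gozlan et al. (2017), and we adapt their second proof, which they attribute to Graczyk et al. (2008). We write $\partial_j$ for $\partial/\partial\theta_j$.

**Lemma 2.1:** *Let $q$ be a positive continuous probability density on $\mathbb{R}^n$, and let $\lambda_1,\dots,\lambda_n>0$. Suppose that for each $j$, the derivative $\partial_j^2\log q$ exists and is at least $-\lambda_j$ everywhere. Then for every $\theta^*$,*

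$$q(\theta^*)\le\prod_{j=1}^n\sqrt{\frac{\lambda_j}{2\pi}}.$$

**Proof:** Let $g$ be the density of a vector of independent Gaussians with means $\theta_j^*$ and variances $1/\lambda_j$. The claim is that $q(\theta^*)\le g(\theta^*)$.

Put $r=q/g$. Then $\partial_j^2\log r=\partial_j^2\log q+\lambda_j\ge0$. So $\log r$, and hence $r$, is convex in each coordinate when the others are held fixed. For $\theta\sim g$, Jensen's inequality lets us replace the independent coordinates by their means, one at a time:

$$1=\int q=E[r(\theta_1,\theta_2,\dots,\theta_n)]\ \ge\ E[r(\theta_1^*,\theta_2,\dots,\theta_n)]\ \ge\ \cdots\ \ge\ r(\theta^*).$$

(The expectations may be taken one coordinate at a time because $r\ge0$.) $\qquad\square$

### 2.2 The Upper Bound for Generalized Linear Models

Write $f_y(z)=-\log p(y|\theta^\top x=z)$, so that $L_\theta(S)=\sum_t f_{y^{(t)}}(\theta^\top x^{(t)})$. The theorem requires a bound $c$ on $|f_y''|$. One may take $c=1/\sigma^2$ for Gaussian linear regression with noise variance $\sigma^2$, and $c=1/4$ for logistic regression.

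**Theorem 2.2 (Kakade and Ng, 2004):** *Let $f_y$ be continuously differentiable, and let $S$ satisfy $\|x^{(t)}\|\le1$ and $|f''_{y^{(t)}}(z)|\le c$ for every $t$ and $z$. Then every $\theta^*\in\mathbb{R}^n$ satisfies*

$$L_{\mathrm{BMA}}(S)\le L_{\theta^*}(S)+\frac{\|\theta^*\|^2}{2\nu^2}+\frac n2\log\left(1+\frac{Tc\nu^2}{n}\right). \tag{3}$$

Equation 2 gives each of the two regret terms a meaning. On the log scale, the first is how far the prior at $\theta^*$ lies below its own peak. The second is how far the posterior can rise above that peak.

**Proof:** By Equations 1 and 2, the density $p_T$ is positive and continuous, and

$$-\partial_j^2\log p_T(\theta)=\frac1{\nu^2}+\sum_{t=1}^T f''_{y^{(t)}}(\theta^\top x^{(t)})\,\big(x_j^{(t)}\big)^2\ \le\ \frac1{\nu^2}+c\sum_{t=1}^T\big(x_j^{(t)}\big)^2=:\lambda_j.$$

Bounding $p_T(\theta^*)$ by Lemma 2.1 in Equation 2, we obtain

$$L_{\mathrm{BMA}}(S)-L_{\theta^*}(S)\le\frac{\|\theta^*\|^2}{2\nu^2}+\frac12\sum_{j=1}^n\log(\nu^2\lambda_j). \tag{4}$$

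The $n$ numbers $\nu^2\lambda_j$ have average $1+\frac{c\nu^2}{n}\sum_t\|x^{(t)}\|^2\le1+\frac{Tc\nu^2}{n}$, so concavity of the logarithm gives Equation 3. $\qquad\square$

This completes the argument. It does not require $f_y$ to be convex. Nor does it require $f_y''$ to be continuous, since any function on the line with a nonnegative second derivative everywhere is convex.

We can now say what has been saved. The variational proof also uses a Gaussian $g$ centered at $\theta^*$. In our notation, its key lemma is the inequality $E_g[\log(p_T/g)]\le0$, and most of its work goes into estimating this expectation. That takes the entropy and second moments of a Gaussian, a Taylor expansion of each loss with a bound on the expected remainder, and an optimization over the variance. We use the expectation $E_g[p_T/g]$, in which $g$ cancels, so none of these calculations arises. The variances are read off from a second derivative.

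To reach Equation 3 by Laplace's method, one locates a minimizer (or completes a square) and bounds the regularized loss by a quadratic form. One then evaluates a correlated Gaussian integral and bounds the resulting determinant by a trace. Of these steps, only the concavity of the logarithm remains here. Lemma 2.1 never involves a mixed derivative, so correlations between the coordinates play no role.

The known pointwise bounds have the conclusion $q\le(\lambda/2\pi)^{n/2}$, after rescaling. Gozlan et al. (2017, Lemma 2.1) obtain it when $\nabla^2\log q\succeq-\lambda I_n$. Applied directly to $p_T$, this gives Equation 3 with the larger quantity $Tc\nu^2$ in place of $Tc\nu^2/n$. De Philippis and Shenfeld (2024, Theorem 1.16) obtain it when $\Delta\log q\ge-n\lambda$, which together with Equation 2 would give the full theorem. Their proof uses optimal transport, and the alternative route of Graczyk et al. uses the mean value inequality for subharmonic functions. Allowing each coordinate its own $\lambda_j$ makes both tools unnecessary.

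### 2.3 A Refinement and a Case of Equality

Two further known facts can be read from the proof. Neither is needed for Theorem 2.2. The first is the finite-dimensional form of the determinant bound of Kakade et al. (2005).

**Corollary 2.3:** *Let $M=\sum_{t=1}^T x^{(t)}x^{(t)\top}$. Under the hypotheses of Theorem 2.2, every $\theta^*$ satisfies*

$$L_{\mathrm{BMA}}(S)\le L_{\theta^*}(S)+\frac{\|\theta^*\|^2}{2\nu^2}+\frac12\log\det\left(I_n+c\nu^2M\right).$$

**Proof:** The prior and the losses depend only on inner products, so Equation 4 holds in any orthonormal basis. In an eigenbasis of $M$, the numbers $\nu^2\lambda_j=1+c\nu^2M_{jj}$ are the eigenvalues of $I_n+c\nu^2M$. $\qquad\square$

The second fact is that Equation 3 can hold with equality, which underlies the lower bound of Kakade and Ng (2004, Theorem 2.3). Consider Gaussian linear regression with $c=1/\sigma^2$. Suppose that $n$ divides $T$ and that each standard basis vector occurs $T/n$ times as an input. Whatever the outputs are, $p_T$ is then Gaussian with covariance $(1/\nu^2+Tc/n)^{-1}I_n$. If $\theta^*$ is its mean, then $p_T$ is exactly the density $g$ of Lemma 2.1, and all the $\lambda_j$ are equal. Every inequality in the proof of Theorem 2.2 is then an equality.
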